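# Global Zeroth-Order Optimisation of Nonconvex Composite Objectives under a Frobenius Norm Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many function values are needed to minimise a nonconvex composite objective *globally* over a subset of the $\ell_1$ ball of radius $D$ in $\mathbb R^d$. The black-box term has the form $\psi(Wx)$ and may be evaluated anywhere in $\mathbb R^d$. Here $\psi$ is an unknown $1$-Lipschitz function and $W$ is an unknown matrix of Frobenius norm at most $M$. No smoothness, sparsity or rank condition is imposed. With $s=MD/\epsilon\ge2$, our randomised algorithm finds an $\epsilon$-optimal point from $2^{O(s)}+O(s^2\ln d/\ln s)$ values, each of which may have an error up to a small multiple of $\epsilon/s^3$. For large $s$, $d\ge s^3$ and errors of size $\epsilon s^{-c}$ with fixed $c>3$, we prove matching lower bounds for every Schatten $p$-norm. With $k=s^{2p/(p+2)}$, the worst-case complexity is $2^{\Theta(k)}+\Theta(s^2\ln d/\ln s)$ for $p\le2$ and $d^{\Theta(k)}$ for $p>2$. Among Schatten norms, the Frobenius norm is therefore the exact threshold for logarithmic dependence on the dimension.

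## 1 Introduction

This paper is concerned with the problem

$$\min_{x\in\mathcal K}\{F(x):=f(x)+h(x)\}.\tag{1}$$

The nonconvex function $f$ is accessible only through its values. The regulariser $h$ and the decision set $\mathcal K\subseteq\mathbb R^d$ are known, and $\mathcal K$ lies in the $\ell_1$ ball of radius $D$. Sparse black-box attacks and contrastive explanations of neural networks [9] lead to problems of this form.

Shao and Albayrak [24] proposed to reduce the dependence on $d$ by using the structure of $\mathcal K$ and $h$ in place of sparse gradients. For smooth $f$, their mirror descent method finds an $\epsilon$-stationary point with $O(\epsilon^{-4}\ln d)$ evaluations. The motivating applications ask for more. Networks with ReLU units are not smooth, and a stationary point need not be a good explanation or a successful attack. It also gives no evidence that a better one does not exist. For a global guarantee, the best applicable bound that we know of comes from searching a net of the $\ell_1$ ball, which takes $d^{O(1/\epsilon^2)}$ evaluations [18].

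We show that global optimisation is possible with logarithmic dependence on $d$, provided that

$$|f(x)-f(y)|\le\|W(x-y)\|_2\qquad\text{for all }x,y\in\mathbb R^d\tag{2}$$

for some unknown matrix $W$ with $\|W\|_F\le M$. Equivalently, $f(x)=\psi(Wx)$ with $\psi$ $1$-Lipschitz. For a network of any width and depth, $M$ is the Frobenius norm of the first layer times the Lipschitz constant of the remaining layers. The condition is stronger than Euclidean Lipschitz continuity, which bounds only the spectral norm of $W$. It allows $W$ to be dense and of full rank, and it does not require smoothness.

Put $s=MD/\epsilon$. Our main result is an algorithm that returns an $\epsilon$-optimal point of (1), with probability at least $0.7$, after

$$2^{O(s)}+O\!\left(\frac{s^2\ln d}{\ln s}\right)$$

evaluations. Thus the exponential cost of the global search does not involve $d$, and the dimension enters only through an additive term. The algorithm evaluates $f$ far outside $\mathcal K$, which we show to be necessary.

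The first term improves when more is known about $W$. It becomes $s^{O(r)}$ for rank at most $r$. It becomes $(2N)^{O(\ln s)}$ when $N$ bounds the $4\epsilon$-packing number of the image of the $\ell_1$ ball under $W$. On the full ball, even an algorithm that *knows* $W$ needs a number of evaluations proportional to this packing number. We show that the factor $\ln s$ in the exponent cannot be removed in general.

We then determine the worst-case complexity when $M$ bounds the Schatten $p$-norm of $W$, for each fixed $p\in(0,\infty]$. Suppose that $s$ is large, $d\ge s^3$, and values are accurate to $\epsilon s^{-c}$ for a fixed $c>3$. With $k=s^{2p/(p+2)}$, the complexity is $2^{\Theta(k)}+\Theta(s^2\ln d/\ln s)$ for $p\le2$ and $d^{\Theta(k)}$ for $p>2$. In particular, Euclidean Lipschitz continuity alone is not enough. The lower bounds $2^{\Omega(k)}$ and $d^{\Omega(k)}$ also hold for exact values and derivatives. Only the lower bound on the additive term uses finite precision.

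Section 2 discusses earlier work. Section 3 contains the algorithm and the bounds, Section 4 applies them to contrastive explanations, and Section 5 concludes.

## 2 Related Work

Weak dependence on $d$ has been obtained from sparse or approximately sparse gradients [1,23,26]. Without gradient sparsity, it is known for convex problems with a solution of small $\ell_1$ norm [15], and for stationary points of smooth composite problems [24,25]. Conditions on the Hessian spectrum are another way to reduce the dependence on $d$ [21,28]. The nonconvex guarantees in these works concern stationarity.

Mintz and Aswani [18] give a polynomial-time approximation scheme for Lipschitz problems with an $\ell_1$ constraint, in which the degree of the polynomial grows as $\epsilon$ decreases. Random embeddings are used for the global optimisation of functions that vary only along a low-dimensional subspace [6,19,27]. Smooth functions of a few compressible linear forms can be recovered with weak dependence on $d$ [11]. DeVore, Petrova and Wojtaszczyk [8] approximate, from a number of values logarithmic in $d$, functions that are close to a function of few variables on a whole cube. Under (2), $f$ is close to a function of few variables on the $\ell_1$ ball. However, few queries inside the ball cannot find these variables, and outside the ball the approximation fails. Magen and Shamir [16] prove size-independent sample complexity bounds for learning $\psi(Wx)$ under a Frobenius bound. Their guarantee concerns expected loss and does not locate a minimiser.

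Several of our tools are borrowed. The embedding is CountSketch [7], which was used for Bayesian optimisation in [19]. Finding a relevant variable by walking between two inputs, and grouping variables at random, come from junta learning and testing [2,4]. Encoding an index by many amplitudes is used in adaptive sparse recovery [14,23]. We also use McShane's extension [17], the shift property of Laplace noise [10], maximal-volume subsets [12], Maurey's sampling argument [22] and the hidden-bump method for lower bounds [20].

## 3 Algorithms and Analysis

We first explain how to approximate a function that is Lipschitz in an unknown metric on a space of moderate dimension. We then reduce (1) to this situation, and finally prove the lower bounds.

Write $\mathbb B^n$ for the unit $\ell_1$ ball in $\mathbb R^n$, and $\|z\|_A=(z^\top Az)^{1/2}$ for $A\succeq0$. The vector $z_J$ agrees with $z$ on $J$ and vanishes elsewhere. The Schatten norm $\|W\|_{S_p}$ is the $\ell_p$ (quasi-)norm of the singular values. A point $x\in\mathcal K$ is *$\epsilon$-optimal* if $F(x)\le\min_{\mathcal K}F+\epsilon$. Implied constants are absolute unless stated otherwise.

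### 3.1 Interpolation in an Unknown Metric

The numbers $D$, $M$ and $\epsilon$ are given, and $s=MD/\epsilon\ge2$.

**Assumption 1.** The set $\mathcal K\subseteq D\mathbb B^d$ is nonempty and compact, and $h:\mathcal K\to\mathbb R$ is lower semicontinuous. Both are known.

**Assumption 2.** Inequality (2) holds for an unknown matrix $W$ with $d$ columns and $\|W\|_F\le M$.

**Assumption 3.** An oracle call at any $x\in\mathbb R^d$ returns $f(x)$ with an error of at most a known $\delta\in[0,10^{-6}\epsilon/s^3]$. The errors may be adversarial.

For the upper bounds we rescale $x$ and $F$ so that $M=D=1$, and hence $\epsilon=1/s$. We fix

$$\alpha=\frac{\epsilon}{12},\qquad Q=\lceil s\rceil,\qquad \zeta=\frac{\alpha}{16Q},\qquad \theta=\frac{\zeta^2}{10},\qquad B=\lceil20\theta^{-4}\rceil .$$

Then $B=s^{O(1)}$ and $\delta\le\alpha^3/(288Q)$.

The algorithm does not try to identify the true metric. It picks any metric that fits the data. This suffices if the sample points are dense in the true and the fitted metric simultaneously.

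**Definition 1.** Let $\mathcal A$ be a family of positive semidefinite $B\times B$ matrices. A finite set $Z\subset\mathbb R^B$ is a *design* for $\mathcal A$ if, for all $A,A'\in\mathcal A$ and $z\in\mathbb B^B$, some $z'\in Z$ satisfies $\|z-z'\|_{A+A'}\le\alpha/3$.

**Lemma 1.** *Let $Z=\{z^1,\dots,z^n\}$ be a design for $\mathcal A$. Let $g$ be $1$-Lipschitz with respect to $\|\cdot\|_{A_*}$ for some $A_*\in\mathcal A$, and suppose $|o_j-g(z^j)|\le\delta$ for all $j$. Then some $A\in\mathcal A$ satisfies*

$$|o_i-o_j|\le\|z^i-z^j\|_A+2\delta\qquad\text{for all }i,j.\tag{3}$$

*For every such $A$, the function*

$$\hat g(z)=\min_j\{o_j+\|z-z^j\|_A\}\tag{4}$$

*satisfies $|\hat g-g|\le\alpha$ on $\mathbb B^B$.*

*Proof.* The matrix $A_*$ satisfies (3). Given $z\in\mathbb B^B$, choose $z^i$ within $\alpha/3$ of $z$ in both $\|\cdot\|_A$ and $\|\cdot\|_{A_*}$. Then $|o_i-g(z)|\le\alpha/3+\delta$ and $\hat g(z)\le o_i+\alpha/3$. By (3), every $j$ satisfies

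$$o_j+\|z-z^j\|_A\ge o_i-2\delta-\|z^i-z^j\|_A+\|z-z^j\|_A\ge o_i-2\delta-\alpha/3 .$$

The error is therefore at most $2\alpha/3+3\delta\le\alpha$. ∎

The lemma does not use the value of $B$, so it holds in any dimension.

### 3.2 Laplace and Sparse Designs

Our first design uses spectral information. For $k\ge1$, let

$$\mathcal A^{\rm spec}_k=\Big\{A\succeq0:\ \operatorname{tr}A\le10,\ \ \ln\det\Big(\mathrm{Id}+\frac{A}{k\epsilon^2}\Big)\le10k\Big\}.$$

**Lemma 2.** *Let $\kappa=252k$. A sample of $O(B^2\kappa e^{12\kappa})$ independent points with density proportional to $e^{-\kappa\|z\|_1}$ is a design for $\mathcal A_k^{\rm spec}$ with probability at least $0.95$.*

*Proof.* Fix $A,A'\in\mathcal A_k^{\rm spec}$, and put $C=A+A'$ and $\lambda=252/(k\epsilon^2)$. For $X,Y\succeq0$ we have $\det(\mathrm{Id}+X+Y)\le\det(\mathrm{Id}+X)\det(\mathrm{Id}+Y)$. Together with $\ln(1+252t)\le252\ln(1+t)$, this gives $\ln\det(\mathrm{Id}+\lambda C)\le20\kappa$.

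Let $u$ have density proportional to $e^{-\|u\|_1}$. Its coordinates can be written as $\sqrt{2E_b}\,G_b$, with independent standard exponential variables $E_b$ and standard normal variables $G_b$. Integrating over $G$, and then using Jensen's inequality and the concavity of $\ln\det$, we obtain

$$\mathbb E\,e^{-\lambda\|u\|_C^2/4}=\mathbb E\det\big(\mathrm{Id}+\lambda C^{1/2}\operatorname{diag}(E)C^{1/2}\big)^{-1/2}\ge\det(\mathrm{Id}+\lambda C)^{-1/2}\ge e^{-10\kappa}.$$

Hence the event $\lambda\|u\|_C^2/4\le11\kappa$ has probability at least $e^{-10\kappa}-e^{-11\kappa}\ge e^{-11\kappa}$. On this event,

$$\|u/\kappa\|_C\le\sqrt{\frac{44}{\lambda\kappa}}=\frac{\sqrt{44}\,\epsilon}{252}\le\frac\alpha3 .$$

The sampling distribution is the law of $u/\kappa$. A shift by $z\in\mathbb B^B$ changes its density by a factor of at most $e^{\kappa}$. Thus every set $\{z':\|z'-z\|_C\le\alpha/3\}$ has probability at least $q=e^{-12\kappa}$.

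These sets are sublevel sets of quadratic polynomials in $B$ variables, so their family has VC dimension $v=O(B^2)$. By the net theorem [5,13], $O((v/q)\ln(1/q))$ independent samples meet every member of probability at least $q$, except with probability $0.05$. ∎

Our second design uses only the metric entropy of the image of the ball. For $N\ge1$, let $\mathcal A^{\rm cov}_N$ consist of all $A\succeq0$ with $\operatorname{tr}A\le10$ such that $A^{1/2}\mathbb B^B$ can be covered by $N$ Euclidean balls of radius $5\epsilon$.

**Lemma 3.** *The family $\mathcal A_N^{\rm cov}$ has an explicit design of size $(2N)^{O(\ln s)}$. It consists of grid points with $O(\ln 2N)$ nonzero entries.*

The proof is given in the appendix.

### 3.3 Rademacher Embedding and the Main Algorithm

Assign each index $i\in\{1,\dots,d\}$ a uniformly random bucket $H(i)\in\{1,\dots,B\}$ and a Rademacher sign $\sigma_i$, all independently. Define $S:\mathbb R^B\to\mathbb R^d$ by $(Sz)_i=\sigma_iz_{H(i)}$, and put

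$$g(z)=f(Sz),\qquad A_*=S^\top W^\top WS .$$

By (2), $g$ is $1$-Lipschitz with respect to $\|\cdot\|_{A_*}$. Let $w_1,\dots,w_d$ be the columns of $W$. We call $i$ *heavy* if $\|w_i\|_2>\theta$ and *light* otherwise, and define the prefix sums

$$X_{b,j}=\sum_{i\le j,\ i\text{ light},\ H(i)=b}\sigma_iw_i .$$

**Lemma 4.** *With probability at least $0.85$, all of the following hold.*

- *(i) No bucket contains two heavy indices.*
- *(ii) $\|X_{b,j}\|_2\le\zeta$ for all $b$ and $j$.*
- *(iii) $\operatorname{tr}A_*\le10$.*

The proof is in the appendix. We call $S$ *good* if (i)–(iii) hold. For good $S$, the column $WSe_b$ is within $\zeta$ of $\sigma_iw_i$ if bucket $b$ contains a heavy index $i$, and within $\zeta$ of zero otherwise. Consequently,

$$\text{every point of }WS\,\mathbb B^B\text{ is within }\zeta\text{ of }W\mathbb B^d.\tag{5}$$

Conversely, for $x\in\mathbb B^d$ define $z(x)\in\mathbb B^B$ by $z(x)_{H(i)}=\sigma_ix_i$ for heavy $i$, with all other entries zero. Since $\theta\le\zeta$,

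$$\|WSz(x)-Wx\|_2=\Big\|\sum_{i\text{ heavy}}\sigma_ix_iX_{H(i),d}-\sum_{i\text{ light}}x_iw_i\Big\|_2\le\zeta .\tag{6}$$

Thus $g$ on $\mathbb B^B$ reproduces $f$ on $\mathbb B^d$ up to an error $\zeta$. To return to the original variables, we must find the heavy index of each bucket that matters.

A *witness* for bucket $b$ is a pair of evaluations of $g$, at points $z^\circ$ and $z^\circ+ae_b$, whose observed values differ by more than $\alpha|a|/2+8Q\delta$. Call an index *large* if $\|w_i\|_2\ge\alpha/4$. Large indices are heavy, and there are at most $16/\alpha^2$ of them. For good $S$,

$$\|WSe_b\|_2\le\alpha/4+\zeta\le\alpha/2\quad\text{if bucket }b\text{ contains no large index}.\tag{7}$$

**Lemma 5.** *Let $S$ be good, and suppose a witness for bucket $b$ is given. Then the bucket contains a large index, and this index can be found with at most $\lceil1/\zeta\rceil+\lceil\log_Qd\rceil$ further calls.*

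*Proof.* The true values at the witness differ by more than $\alpha|a|/2$. Hence $a\ne0$, and by (7) the bucket contains a large index $i_*$. All its other indices are light. The function

$$\varphi(t)=f(Sz^\circ+ta\sigma_{i_*}e_{i_*}),\qquad t\in[0,1],$$

is $|a|$-Lipschitz.

A *profile* assigns numbers $t_i\in[0,1]$, nonincreasing in $i$, to the indices of the bucket. We evaluate a profile by calling the oracle at $Sz^\circ+a\sum_{H(i)=b}t_i\sigma_ie_i$. With sums running over the light indices of the bucket,

$$\sum_it_i\sigma_iw_i=\int_0^1\sum_{i:\,t_i>t}\sigma_iw_i\,dt .$$

Each inner sum is a prefix sum, so the left side has norm at most $\zeta$. The observed value is therefore within $\beta:=\zeta|a|+\delta$ of $\varphi(t_{i_*})$.

*Calibration.* Let $L=\lceil1/\zeta\rceil$, and let $o_j$ be the observed value of the constant profile $j/L$ for $0\le j\le L$. For $o_0$ and $o_L$ we reuse the values of the witness. Then

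$$|o_{j+1}-o_j|\le|a|/L+2\beta\le3\beta,\qquad|o_L-o_0|>8Q\beta .$$

Suppose $o_L>o_0$; the other case is symmetric. For $l=0,\dots,Q-1$, take the first $j$ with $o_j\ge o_0+8l\beta$. This value exceeds its threshold by at most $3\beta$. We obtain $Q$ levels $j/L$ whose observed values are at least $5\beta$ apart. Order these levels as $\tau_1>\dots>\tau_Q$.

*Search.* Maintain a run of consecutive members of the bucket that contains $i_*$, starting with the whole bucket. Split the run into $Q$ consecutive parts of nearly equal size, and give level $\tau_l$ to the $l$-th part. Members before the run receive $\tau_1$, and members after it receive $\tau_Q$. This is a profile.

Its observed value is within $2\beta$ of the calibration value for the level of $i_*$, and at least $3\beta$ away from the calibration values of the other levels. One call therefore identifies the part containing $i_*$. After $\lceil\log_Qd\rceil$ calls only $i_*$ remains. ∎

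Fix a finite set $\Gamma\subset\mathbb B^B$ such that every point of $\mathbb B^B$ is within Euclidean distance $\alpha/7$ of $\Gamma$.

> **Algorithm 1: Global zeroth-order search**
>
> **Input:** a family $\mathcal A$ of positive semidefinite matrices of trace at most $10$, and a design $Z$ for it.
>
> 1. Draw $S$ and call the oracle at $Sz$ for every $z\in Z$.
> 2. Choose $A\in\mathcal A$ satisfying (3), and form $\hat g$ by (4). Set $J=\emptyset$.
> 3. While some $z\in\Gamma$ has $|\hat g(z)-\hat g(z_J)|>3\alpha$:
>    - Walk from $z_J$ to $z$, switching on one coordinate outside $J$ at a time, and evaluate $g$ along the walk.
>    - Choose a step that is a witness, say for bucket $b$.
>    - Find the large index $i_b$ of this bucket by Lemma 5, and add $b$ to $J$.
> 4. Define $(Px)_b=\sigma_{i_b}x_{i_b}$ for $b\in J$ and $(Px)_b=0$ otherwise. Put $\hat f(x)=\hat g(Px)$.
> 5. **Return** a minimiser of $\hat f+h$ on $\mathcal K$.
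>
> If a step cannot be carried out, or the loop would run more than $16/\alpha^2$ times, return any point of $\mathcal K$.

We state the guarantee in the original units. Let $N(W)$ be the largest number of points of $W(D\mathbb B^d)$ whose pairwise Euclidean distances exceed $4\epsilon$.

**Theorem 1.** *Under Assumptions 1–3, with $s=MD/\epsilon\ge2$, Algorithm 1 with a suitable input makes at most*

$$n_0+O\!\left(\frac{s^2\ln d}{\ln s}\right)$$

*oracle calls. With probability at least $0.7$, it achieves $|\hat f-f|\le\epsilon/2$ on $D\mathbb B^d$ and returns an $\epsilon$-optimal point. The term $n_0$ does not depend on $d$ and can be taken as follows.*

- *(a) Without further information, $n_0=2^{O(s)}$.*
- *(b) If $k\ge1$ is given with $\ln\det\big(\mathrm{Id}+\frac{D^2}{k\epsilon^2}W^\top W\big)\le k$, then $n_0=2^{O(k)}s^{O(1)}$.*
- *(c) If $N\ge N(W)$ is given, then $n_0=(2N)^{O(\ln s)}$.*

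*Proof.* We again take $M=D=1$. First we choose the input so that, with probability at least $0.7$, $S$ is good, $A_*\in\mathcal A$, and $Z$ is a design for $\mathcal A$.

For (b), use $\mathcal A_k^{\rm spec}$ and the sample of Lemma 2. Since $\mathbb E\,SS^\top=\mathrm{Id}$, concavity gives

$$\mathbb E\ln\det\Big(\mathrm{Id}+\frac{A_*}{k\epsilon^2}\Big)=\mathbb E\ln\det\Big(\mathrm{Id}+\frac{WSS^\top W^\top}{k\epsilon^2}\Big)\le k .$$

By Markov's inequality, the determinant condition fails with probability at most $0.1$. The total failure probability is at most $0.15+0.1+0.05$. Part (a) is the case $k=s$, because $\ln\det(\mathrm{Id}+X)\le\operatorname{tr}X$.

For (c), use $\mathcal A_N^{\rm cov}$ and Lemma 3. A maximal packing yields a cover of $W\mathbb B^d$ by at most $N$ balls of radius $4\epsilon$. By (5), the balls of radius $5\epsilon$ with the same centres cover $WS\,\mathbb B^B$. We may project the centres onto the range of $WS$, which is isometric to the range of $A_*^{1/2}$. Thus $A_*\in\mathcal A_N^{\rm cov}$ whenever $S$ is good.

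From now on assume these three events. Lemma 1 gives $|\hat g-g|\le\alpha$ on $\mathbb B^B$.

Next we show that every walk contains a witness. Its endpoints satisfy $|g(z)-g(z_J)|>\alpha$. Suppose that no step is a witness. By (7), a step in a bucket without a large index changes $g$ by at most $\alpha|z_b|/2$. Any other step changes $g$ by at most $\alpha|z_b|/2+(8Q+2)\delta$. Summing over the steps gives the contradiction

$$|g(z)-g(z_J)|\le\frac\alpha2+\frac{16}{\alpha^2}\cdot9Q\delta\le\alpha .$$

By Lemma 5, each iteration finds a new large index. The loop therefore ends after at most $16/\alpha^2$ iterations.

The function $\hat g$ is $\sqrt{10}$-Lipschitz in the Euclidean norm. At the end of the loop, every $z\in\mathbb B^B$ thus satisfies

$$|\hat g(z)-\hat g(z_J)|\le3\alpha+2\sqrt{10}\,\alpha/7\le4\alpha .$$

For $x\in\mathbb B^d$ and $z=z(x)$ we have $Px=z_J$. Using (6),

$$|f(x)-\hat f(x)|\le|f(x)-g(z)|+|g(z)-\hat g(z)|+|\hat g(z)-\hat g(z_J)|\le\zeta+5\alpha\le\epsilon/2 .$$

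A minimiser of $\hat f+h$ is therefore $\epsilon$-optimal.

Finally, on every run the number of calls is at most

$$|Z|+\frac{16}{\alpha^2}\Big(B+1+\lceil1/\zeta\rceil+\lceil\log_Qd\rceil\Big)=|Z|+s^{O(1)}+O\!\left(\frac{s^2\ln d}{\ln s}\right).$$

Lemmas 2 and 3 bound $|Z|$. ∎

If $W$ has rank at most $r$, then $k=r\ln(1+s^2)$ is admissible in (b), which gives $n_0=s^{O(r)}$. For fixed rank, the number of calls is thus polynomial in $s$ and logarithmic in $d$, whatever the orientation of the hidden subspace.

The queries do not depend on $\mathcal K$ or $h$. One successful run therefore solves (1) for all regularisers and all decision sets satisfying Assumption 1.

The theorem also extends to the two-point stochastic oracle used in [24]. The proof is in the appendix.

**Corollary 1.** *Let Assumption 1 hold, with $s\ge2$ and $d\ge16$. Let $f=\mathbb E_\xi f(\cdot;\xi)$, where $f(\cdot;\xi)$ satisfies (2) with a matrix $W_\xi$ and $\mathbb E\|W_\xi\|_F^2\le M^2$. Suppose each independent sample $f(\cdot;\xi)$ can be evaluated at two points of $\mathbb R^d$. Then $2^{O(s)}+s^{O(1)}\ln d\,\ln\ln d$ samples suffice to find an $\epsilon$-optimal point with probability at least $2/3$.*

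### 3.4 Lower Bounds and the Frobenius Threshold

In this subsection we use the original units. An algorithm *solves* a class of problems with $n$ calls if it makes at most $n$ calls and, on each instance, returns an $\epsilon$-optimal point with probability at least $2/3$. It may be randomised and adaptive, and may query anywhere in $\mathbb R^d$.

**Theorem 2.** *Let $h=0$. Suppose an algorithm solves, with $n$ calls, all problems in which $f$ satisfies (2) with a matrix of the stated kind.*

- *(a) If $\mathcal K=D\mathbb B^d$ and $W$ is fixed and known, then $n+1\ge\frac23N(W)$.*
- *(b) Let $\mathcal K=D\mathbb B^d$, $1\le m\le d$, $a_1\ge6\epsilon\sqrt m/D$ and $0<a_2\le a_1$. If $W$ ranges over the diagonal matrices with $m$ diagonal entries $a_1$ and $d-m$ diagonal entries $a_2$, then*
$$n+1\ge\frac23\left(\frac{d\,a_2^2}{8m\,a_1^2}\right)^{m/2}.$$
- *(c) Let $s\ge4$, $m=\lfloor s^2/16\rfloor$, $d\ge8m$ and $\mathcal K=[0,D/m]^d\cap D\mathbb B^d$. If $W$ ranges over row vectors of Euclidean norm at most $M$, and the oracle rounds down to multiples of $\delta>0$, then*
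$$n\ge\frac{(m/2)\ln(d/(8m))-1}{\ln(2+4\epsilon/\delta)} .$$

*Parts (a) and (b) hold even if each call reveals $f$ exactly on an arbitrarily small neighbourhood of the query.*

*Proof.* For (a) and (b) we use a random function

$$f(x)=\min\{\|W(x-y)\|_2,\,2\epsilon\},\qquad y\in\mathcal K .$$

It satisfies (2), has minimum zero, and equals $2\epsilon$ outside the closed set $U=\{x:\|W(x-y)\|_2\le2\epsilon\}$. Suppose that every fixed point lies in $U$ with probability at most $q$. Fix the random seed of the algorithm and run it on the constant function $2\epsilon$. If its queries and its output all avoid $U$, it behaves identically on $f$ and fails. Hence

$$(n+1)q\ge2/3 .\tag{8}$$

For (a), choose $Wy$ uniformly from a packing of size $N(W)$. The corresponding sets $U$ are disjoint, so $q=1/N(W)$.

For (b), let $I$ be a uniformly random set of $m$ indices. Put the entries $a_1$ on $I$, and let $y=(D/m)\mathbf 1_I$. For every fixed set $T$ of indices, a union bound gives

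$$\Pr\big(|I\cap T|\ge m/2\big)\le2^m(|T|/d)^{m/2}.\tag{9}$$

Fix $x$ and let $T=\{i:x_i\ge D/(2m)\}$. If $x\in U$, then

$$\|x_I-y\|_2^2\le\frac{D^2}{9m},\qquad\|x-x_I\|_2^2\le\frac{a_1^2}{a_2^2}\cdot\frac{D^2}{9m}.$$

The first inequality gives $|I\setminus T|\le4m/9$, and the second gives $|T\setminus I|\le(4m/9)a_1^2/a_2^2$. Thus $x\in U$ requires both $|I\cap T|\ge m/2$ and $|T|\le2ma_1^2/a_2^2$. By (9), we may take $q=(8ma_1^2/(da_2^2))^{m/2}$.

For (c), choose $I$ in the same way. Let $W=(4\epsilon/D)\mathbf 1_I^\top$, whose norm is at most $M$, and let $-f(x)$ be $Wx$ clipped to $[0,4\epsilon]$. The minimum of $f$ on $\mathcal K$ is $-4\epsilon$, so an $\epsilon$-optimal $x$ satisfies $\sum_{i\in I}x_i\ge3D/4$. Since $0\le x_i\le D/m$ and $\|x\|_1\le D$, the set $T$ defined above has $|I\cap T|\ge m/2$ and $|T|\le2m$.

By (9), a fixed output is $\epsilon$-optimal with probability at most $(8m/d)^{m/2}$. For a fixed seed, the algorithm has at most $(2+4\epsilon/\delta)^n$ possible outputs. The product of these two numbers must be at least $2/3$. ∎

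Inequality (8) also explains why distant queries are needed. Let $s\ge4$, $W=Me_j^\top$ and $y=De_j$, with $j$ uniformly random. Then $U\subseteq\{x:x_j\ge D/2\}$. An algorithm whose queries have Euclidean norm at most $R$, where $R\ge D$, therefore needs $n+1\ge dD^2/(6R^2)$.

We can now locate the threshold. For $p=\infty$, read $2p/(p+2)$ as $2$.

**Theorem 3.** *Fix $p\in(0,\infty]$ and $c>3$. Let $s=MD/\epsilon$ be sufficiently large in terms of $p$ and $c$, let $d\ge s^3$, and put $k=s^{2p/(p+2)}$. Consider all problems with convex $\mathcal K$ and $h$ satisfying Assumption 1, with $f$ satisfying (2) for some $\|W\|_{S_p}\le M$, and with oracle error at most $\delta=\epsilon s^{-c}$. The least number of calls that solves this class is*

$$\begin{cases}2^{\Theta(k)}+\Theta\!\left(\dfrac{s^2\ln d}{\ln s}\right)&\text{if }p\le2,\\[2mm] d^{\Theta(k)}&\text{if }p>2.\end{cases}$$

*The implied constants depend only on $p$ and $c$.*

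*Proof.* For large $s$, Assumption 3 holds. Put $m=\lfloor(s/9)^{2p/(p+2)}\rfloor$, so that $m=\Theta(k)$ and $m\le s^2$.

*Upper bound for $p\le2$.* We have $\|W\|_F\le\|W\|_{S_p}\le M$ and $\ln(1+t)\le(2/p)t^{p/2}$. With $k'=(2/p)k$, this gives

$$\ln\det\Big(\mathrm{Id}+\frac{D^2}{k'\epsilon^2}W^\top W\Big)\le\frac2p\Big(\frac{s^2}{k}\Big)^{p/2}=k' .$$

Apply Theorem 1(b). The factor $s^{O(1)}$ is absorbed into $2^{O(k)}$.

*Lower bound for $p\le2$.* Let $W$ be $Mm^{-1/p}$ times the projection onto the first $m$ coordinates. By the Gilbert–Varshamov bound, $\{\pm D/m\}^m$ contains at least $e^{m/8}$ points with pairwise Hamming distances at least $m/4$. Their images are at least $MDm^{-1/2-1/p}\ge9\epsilon$ apart. Theorem 2(a) gives $2^{\Omega(k)}$.

All Schatten norms of a row vector coincide, so Theorem 2(c) also applies. Since $d/(8m)\ge d^{1/3}$, it gives $\Omega(s^2\ln d/\ln s)$. The larger of the two bounds is at least half their sum.

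*Lower bound for $p>2$.* Use Theorem 2(b) with $a_1=M(2m)^{-1/p}$ and $a_2=M(2d)^{-1/p}$. Then $\|W\|_{S_p}\le M$, and the choice of $m$ ensures $a_1\ge6\epsilon\sqrt m/D$. Since $d/m\ge d^{1/3}$,

$$n+1\ge\frac23\left(\frac{(d/m)^{1-2/p}}{8}\right)^{m/2}=d^{\Omega(k)} .$$

*Upper bound for $p>2$.* Rescale to $M=D=1$. We apply Lemma 1 directly in $\mathbb R^d$, with $\mathcal A=\{W^\top W:\|W\|_{S_p}\le1\}$. A sum $C$ of two members has $\|C\|_{S_{p/2}}\le2$, so its diagonal has $\ell_{p/2}$ norm at most $2$.

Let $l$ be a positive integer. Round the coordinates of $z\in\mathbb B^d$, independently and without bias, to adjacent multiples of $1/l$, and call the result $z'$. Each coordinate variance is at most $l^{-2}$, and the variances sum to at most $1/l$. Hölder's inequality gives

$$\mathbb E\|z-z'\|_C^2=\sum_iC_{ii}\operatorname{Var}(z'_i)\le2\,l^{-1-2/p},\qquad\mathbb E\|z'\|_1\le1 .$$

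By Markov's inequality, some outcome has $\|z'\|_1\le3$ and $\|z-z'\|_C^2\le6\,l^{-1-2/p}$. For a suitable $l=O(k)$, the set $l^{-1}\mathbb Z^d\cap3\mathbb B^d$ is therefore a design. It has at most $(2d+1)^{3l}$ points. Minimising the resulting approximation plus $h$ over $\mathcal K$ gives an $\epsilon$-optimal point. ∎

Theorem 2(b) also shows that the exponent in Theorem 1(c) has the right order. The proof is in the appendix.

**Corollary 2.** *Let $s$ be sufficiently large, $d\ge s^2$ and $N=2^{38\lfloor\sqrt s\rfloor}$. Solving all problems with $\mathcal K=D\mathbb B^d$, $h=0$, $\|W\|_F\le M$ and $N(W)\le N$ requires $N^{\Omega(\ln s)}$ calls, even with exact values.*

## 4 Application to Contrastive Explanations

The experiments of [24] compute pertinent positives and negatives [9] by minimising

$$\ell(x)+\gamma_1\|x\|_1+\frac{\gamma_2}2\|x\|_2^2$$

over a box containing the origin, with $\gamma_1>0$ and $\gamma_2\ge0$. Up to sign, $\ell$ is the difference between the logit of a fixed class and the largest other logit, truncated from below at a constant $-c_0$.

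Suppose the logits are $\Phi(W_1x+b_1)$, where $\Phi$ is $\Lambda$-Lipschitz in the Euclidean norm, and that the network can be evaluated on all of $\mathbb R^d$. The loss is a $\sqrt2$-Lipschitz function of the logits, so Assumption 2 holds with $M=\sqrt2\,\Lambda\|W_1\|_F$. Comparison with $x=0$ shows that every minimiser has $\ell_1$ norm at most $D=(\ell(0)+c_0)/\gamma_1$. We may therefore intersect the box with $D\mathbb B^d$.

For fixed $M$, $D$ and $\epsilon$, Theorem 1 finds a globally $\epsilon$-optimal explanation from $O(\ln d)$ evaluations. The weights, the architecture and the activation functions remain hidden. Appendix B describes the computation.

To test robustness, one needs only the minimum *value* of a margin $f$ over $D\mathbb B^d$. By (5), (6) and Lemma 1, the minimum of $\hat g$ on $\mathbb B^B$ is within $\alpha+\zeta$ of this value in the rescaled units. Steps 1 and 2 thus estimate it to accuracy $\epsilon$, with probability at least $0.7$, from $2^{O(s)}$ evaluations in every dimension.

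These are statements about complexity, and we report no experiments. Our constants are far too large for direct use. In addition, $\|W_1\|_F$ grows with the image size when the first layer is convolutional, so $M$ need not be independent of $d$ for such networks.

## 5 Conclusion

For black-box functions with a Frobenius-bounded linear first layer, an $\ell_1$-bounded decision set allows global optimisation with a dimension-free search followed by a number of calls logarithmic in $d$. In the high-dimensional, finite-precision regime of Theorem 3, the exponent of the search cost and the order of the logarithmic term are both optimal. Logarithmic dependence fails for every Schatten norm with $p>2$.

Two questions remain open here. We have not determined the optimal additive term for exact real values, where the counting argument of Theorem 2(c) does not apply. We also do not know the best polynomial factor for the stochastic oracle of Corollary 1.

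## A Missing Proofs

We use Maurey's lemma [22] in the following form. If all columns of $V$ have norm at most $\tau$, $\|z\|_1\le1$ and $l$ is a positive integer, then some average $z'$ of $l$ vectors from $\{0,\pm e_1,\pm e_2,\dots\}$ satisfies $\|V(z-z')\|_2\le\tau/\sqrt l$. To see this, average $l$ independent such vectors with mean $z$ and compute the variance.

### A.1 Proof of Lemma 3

Put $m=\lfloor2\log_2N\rfloor+1$, $\tau=34\epsilon\sqrt m$ and $l=\lceil(6\tau/\alpha)^2\rceil=O(m)$. Let $Z$ consist of the vectors in $[-3,3]^B$ with at most $m+l$ nonzero entries, each a multiple of $\alpha/(30B)$. Then $|Z|=s^{O(m)}=(2N)^{O(\ln s)}$.

Fix $A,A'\in\mathcal A_N^{\rm cov}$, and let $V$ be the matrix obtained by stacking $A^{1/2}$ on $A'^{1/2}$. Then $\|Vz\|_2=\|z\|_{A+A'}$, and the columns $v_b$ of $V$ have norm at most $\sqrt{20}$. The set $V\mathbb B^B$ is covered by $N^2$ balls of radius $5\sqrt2\,\epsilon\le8\epsilon$.

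For a set $I$ of columns, let $\operatorname{vol}(I)$ be the $|I|$-dimensional volume of the parallelepiped they span, with $\operatorname{vol}(\emptyset)=1$. Choose $I$ maximising $\operatorname{vol}(I)/\tau^{|I|}$. Let $\Pi$ be the orthogonal projection onto the span of these columns. Maximality has three consequences.

1. Adding a column cannot increase the ratio, so $\|v_b-\Pi v_b\|_2\le\tau$ for all $b$.
2. Deleting a column cannot increase the ratio, so each column in $I$ is at distance at least $\tau$ from the span of the others.
3. Write $\Pi v_b=\sum_{i\in I}c_{bi}v_i$. Replacing $v_i$ by $v_b$ gives volume at least $|c_{bi}|\operatorname{vol}(I)$, so $|c_{bi}|\le1$.

We claim that $|I|<m$. Otherwise, by the second property, some $m$ columns span a parallelepiped of volume at least $\tau^m$. Their symmetric convex hull lies in $V\mathbb B^B$ and has volume at least $(2\tau)^m/m!\ge(2\tau/m)^m$. A ball of radius $8\epsilon$ meets their span in a set of volume at most $(8\epsilon)^m(2\pi e/m)^{m/2}$. This gives the contradiction

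$$N^2\ge\left(\frac{\tau}{4\epsilon\sqrt{2\pi em}}\right)^m\ge2^m>N^2 .$$

Now let $z\in\mathbb B^B$. Maurey's lemma, applied to $(\mathrm{Id}-\Pi)V$, gives $z'\in\mathbb B^B$ with at most $l$ nonzero entries and

$$\|(\mathrm{Id}-\Pi)V(z-z')\|_2\le\tau/\sqrt l\le\alpha/6 .$$

By the third property, $\Pi V(z-z')=Vu$ for a vector $u$ supported on $I$ with $\|u\|_\infty\le\|z-z'\|_1\le2$. The vector $z'+u$ has at most $m+l$ nonzero entries, lies in $[-3,3]^B$, and satisfies $\|V(z-z'-u)\|_2\le\alpha/6$.

Round its entries towards zero to multiples of $\alpha/(30B)$. The result lies in $Z$, and rounding moves the image under $V$ by at most $\sqrt{20}\,\alpha/30\le\alpha/6$. Hence $Z$ is a design. ∎

### A.2 Proof of Lemma 4

There are at most $\theta^{-2}$ heavy indices. Thus (i) fails with probability at most $\theta^{-4}/(2B)\le1/40$.

Fix a bucket $b$. For light $i$, the vectors $Y_i=\mathbf 1\{H(i)=b\}\sigma_iw_i$ are independent and symmetric. Expanding the fourth moment gives

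$$\mathbb E\|X_{b,d}\|_2^4\le3\Big(\sum_i\mathbb E\|Y_i\|_2^2\Big)^2+\sum_i\mathbb E\|Y_i\|_2^4\le\frac3{B^2}+\frac{\theta^2}B .$$

The sequence $\|X_{b,j}\|_2^4$ is a submartingale in $j$. By Doob's maximal inequality and a union bound over the buckets, (ii) fails with probability at most

$$\frac{3/B+\theta^2}{\zeta^4}\le\frac{2\theta^2}{\zeta^4}=\frac1{50}.$$

Finally, $\mathbb E\operatorname{tr}A_*=\|W\|_F^2\le1$, so (iii) fails with probability at most $1/10$. The three probabilities sum to less than $0.15$. ∎

### A.3 Proof of Corollary 1

Rescale to $M=D=1$, and let $W=(\mathbb E\,W_\xi^\top W_\xi)^{1/2}$. By the Cauchy–Schwarz inequality, $f$ satisfies Assumption 2 with this matrix. Moreover, $f(x;\xi)-f(0;\xi)$ has mean $f(x)-f(0)$ and variance at most $\|Wx\|_2^2$.

Run the algorithm of Theorem 1(a) on $f-f(0)$, and let $n$ be its bound on the number of calls. With probability at least $0.99$, all entries of the Laplace sample have absolute value at most $\ln(100B|Z|)/\kappa=O(\ln s)$. On this event, and for good $S$, every query $x$ satisfies $\|Wx\|_2\le s^{O(1)}$. For queries of the form $Sz$ this follows from $\operatorname{tr}A_*\le10$. A profile adds at most $1+\zeta$.

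Answer each call by a median of $O(\ln(100n))$ independent means, each formed from $s^{O(1)}$ fresh samples. By the inequalities of Chebyshev and Hoeffding [3], the answer has error at most $\delta=10^{-6}s^{-4}$, except with probability $1/(100n)$. The overall success probability is at least $0.7-0.02\ge2/3$. The number of samples is

$$s^{O(1)}\,n\ln n\le2^{O(s)}+s^{O(1)}\ln d\,\ln\ln d .\qquad∎$$

### A.4 Proof of Corollary 2

Use the matrices of Theorem 2(b) with $m=\lfloor\sqrt s\rfloor$, $a_1=6\epsilon\sqrt m/D$ and $a_2=M/\sqrt{2d}$. Then $a_2D\le\epsilon$, and in particular $a_2\le a_1$. For $s\ge72$,

$$\|W\|_F^2\le36m^2M^2/s^2+M^2/2\le M^2 .$$

Setting the coordinates of weight $a_2$ to zero moves a point of $W(D\mathbb B^d)$ by at most $\epsilon$. On the remaining $m$ coordinates, Maurey's lemma with $l=36m$ adds an error of at most $\epsilon$. There are at most $\binom{38m}{2m}\le N$ possible averages. They form a $2\epsilon$-cover, so $N(W)\le N$.

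Theorem 2(b) now gives

$$n+1\ge\frac23\left(\frac{s^2}{576m^2}\right)^{m/2}\ge\frac23\left(\frac s{576}\right)^{m/2}=N^{\Omega(\ln s)} .\qquad∎$$

## B Implementation for Elastic Net Regularisation

We describe the computation for Theorem 1(a), in the rescaled units and with exact real arithmetic. For parts (b) and (c) we claim only the bounds on the number of calls.

When $k=s$, the determinant condition in $\mathcal A_k^{\rm spec}$ follows from the trace condition. Step 2 is then the semidefinite feasibility problem

$$A\succeq0,\qquad\operatorname{tr}A\le10,\qquad(z^i-z^j)^\top A(z^i-z^j)\ge\big(|o_i-o_j|-2\delta\big)_+^2\quad\text{for all }i,j.$$

Its size depends only on $s$, as does the cost of scanning $\Gamma$ in step 3. Forming a query takes $O(d)$ operations.

By (4), $\hat f$ is a minimum of convex functions. Step 5 can therefore be written as

$$\min_{j\le|Z|}\Big\{o_j+\min_{x\in\mathcal K}\big(\|Px-z^j\|_A+h(x)\big)\Big\}.$$

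For convex $\mathcal K$ and $h$, this amounts to $2^{O(s)}$ convex programs.

Now let $h$ be the Elastic Net penalty, and let $\mathcal K$ be the intersection of the $\ell_1$ ball with a box containing the origin. Setting the coordinates outside $\{i_b:b\in J\}$ to zero preserves feasibility, leaves $Px$ unchanged and does not increase $h$. Each program then has $O(s^2)$ variables, and the returned point has $O(s^2)$ nonzero entries. For fixed $s$, the algorithm uses $O(d\ln d)$ operations in addition to its oracle calls and a fixed number of convex programs of fixed size.
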